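\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Lt}{\mathrm{Left}}
\newcommand{\Rt}{\mathrm{Right}}

\title{On Constructing Optimal Ordered Gather and Scatter Trees\\
in Near-Linear Time on Fixed Homogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the construction of ordered communication trees of least
completion time for irregular gather and scatter operations on $p$ fully
connected, one-ported processors with homogeneous, linear transmission
costs. Tr\"aff gave an algorithm that takes $O(p^3)$ operations. We show
that on every fixed network with rational cost parameters, an exactly
optimal tree for non-empty blocks of total size $m$ can be found in
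$O(p\log^2p\log^3m)$ operations, for a given or a freely chosen root. The
hidden constant grows quadratically with the start-up latency once the
parameters are scaled to integers. For arbitrary real parameters,
$O(p^2\log p\log m)$ operations suffice. If local copies are free, or may
always precede the first reception, the two bounds improve to
$O(p\log^2p\log^2m)$ and $O(p^2)$. In that case we can also, for real
parameters, come within any fixed fraction of one start-up latency of the
optimum in near-linear time. The near-linear bounds rest on an exchange
argument which shows that the dynamic programming table has a short
description.
\end{abstract}

\paragraph{Keywords:} Irregular collectives, Ordered gather and scatter
trees, Homogeneous networks, Sparse dynamic programming, Additive
approximation.

\section{Introduction}

In a gather operation, a root processor collects one data block from each
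of $p$ processors and stores the blocks in rank order. A scatter operation
moves the blocks the other way. The operations are irregular when the
blocks differ in size, as in \texttt{MPI\_Gatherv} and
\texttt{MPI\_Scatterv}. The best communication tree then depends on the
input, so the time needed to find it matters along with the time needed to
run it.

Tr\"aff~\cite{Traff19} studied this problem for \emph{ordered} trees, in
which processors always hold consecutive segments of blocks. For
one-ported, homogeneous networks, where a message of $s$ units takes time
$\alpha+\beta s$, he showed that an optimal ordered tree can be computed in
$O(p^3)$ operations~\cite[Theorem~2]{Traff19}, whereas the problem is
NP-hard without the ordering constraint. He asked whether his dynamic
program can be made faster, and suggested monotonicity as a possible tool.

Monotonicity does lead to a roughly quadratic algorithm. To go lower, one
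must avoid filling the table, which has an entry for every range of
processors. We divide each row and column of the table into logarithmically
many zones, and show that every entry can be obtained from one of its two
zones by trying a small set of values. The algorithm then works on whole
runs of entries at a time.

We treat two rules for the moment at which a processor copies its own block
into its buffer. The \emph{late} rule is the one in Tr\"aff's equations for
ordered trees. Under the \emph{early} rule the copy always comes first,
which is never slower. The rules coincide when copies are free. For
one-ported, homogeneous networks and non-empty blocks of total size $m$,
with the root given or free, our results are as follows.
\begin{itemize}
\item On every fixed network with rational parameters, an optimal ordered
tree can be found in $O(p\log^2p\log^3m)$ operations under the late rule,
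and in $O(p\log^2p\log^2m)$ under the early rule. With the parameters
scaled to integers, the latency contributes factors $\alpha^2$ and
$\alpha$, respectively (Theorem~\ref{thm:main} and
Corollary~\ref{cor:fixed}).
\item For arbitrary real parameters, $O(p^2\log p\log m)$ operations
suffice under the late rule and $O(p^2)$ under the early rule
(Theorem~\ref{thm:quad}).
\item For real parameters and the early rule, an ordered tree within
$\varepsilon\alpha$ of the optimum can be found in
$O(\varepsilon^{-1}p\log^6(p+\beta m/\alpha))$ operations, for
$0<\varepsilon\le1$ (Theorem~\ref{thm:approx}).
\end{itemize}

\subsection{Related work}

Algorithms for equal blocks are surveyed in~\cite{Chan07}. For unequal
blocks, Tr\"aff~\cite{Traff17} gave a fast construction of adaptive
binomial trees that finish by time $\alpha\lceil\log_2p\rceil+\beta m$.
These trees need not be optimal, but we use the bound throughout. We know
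of no earlier improvement of the cubic bound of~\cite{Traff19}. Recent work
of Yang~\cite{Yang} on irregular collectives optimizes bandwidth for
divisible data at zero latency, which is a different problem.

The recurrence resembles that of alphabetic minimax trees~\cite{KK85},
where, however, a merge has a fixed cost. It also resembles that of
worst-case search on a path with non-uniform query costs, which can be
solved in quadratic time~\cite{CJLV12}. Our quadratic algorithm uses a
known technique for such recurrences, a monotone crossing point combined
with a sliding window minimum. The exchange in
Proposition~\ref{prop:last} follows the principle behind Jackson's
scheduling rule~\cite{Jackson55}, read in terms of release times: serving
an available job earlier does not increase the makespan.

\section{The Model and the Problems}

We use the one-ported, homogeneous model of~\cite{Traff19}. Gather and
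scatter trees have the same completion times in this model, so we speak
only of gathering.

\subsection{Communication costs}

There are $p\ge2$ processors with ranks $0,\dots,p-1$. Processor $i$ has a
block of integer size $m_i\ge1$, and $m=\sum_i m_i$. A message of $s$ units
occupies its sender and its receiver for time $\alpha+\beta s$, and a local
copy of $s$ units takes time $\gamma s$. We assume $\beta>0$,
$0\le\gamma\le\beta$ and $\alpha>0$; for $\alpha=0$ a star is optimal.

Call $w_i=\beta m_i$ the \emph{weight} and $c_i=\gamma m_i$ the \emph{copy
time} of processor $i$. All our lemmas and propositions hold for arbitrary
reals $0\le c_i\le w_i$, with every message paying the latency $\alpha$.

A \emph{range} is a non-empty set $[a,b)=\{a,\dots,b-1\}$. For a function
$f$ on ranges we write $f(a,b)$ for $f([a,b))$. Put
\[
W(I)=\sum_{i\in I}w_i,\qquad d(I)=\max_{i\in I}(w_i-c_i),\qquad
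h(n)=\lceil\log_2n\rceil,
\]
and, with $W=W(0,p)$,
\[
\lambda=h(p)+\lceil\log_2(1+W/\alpha)\rceil+1,\qquad H=3\alpha\lambda .
\]
Arithmetic operations, comparisons and rounding have unit cost.

\subsection{Ordered trees and their completion times}

\begin{definition}\label{def:tree}
An \emph{ordered tree} over a range $I$ consists of a root $r\in I$ and a
sequence of ordered trees over ranges $J_1,\dots,J_q$ that partition
$I\setminus\{r\}$, such that every $I_j=\{r\}\cup J_1\cup\dots\cup J_j$ is
a range. Let the \emph{ready time} $\rho_j$ of the $j$th subtree be $0$ if
$|J_j|=1$, and its completion time otherwise. Under the \emph{early rule},
the \emph{completion time} of the tree is $t_q$, where
\[
t_0=c_r,\qquad t_j=\max(t_{j-1},\rho_j)+\alpha+W(J_j).
\]
The \emph{late rule} differs only if $J_1$ lies to the left of $r$. The
copy then follows the first reception, so that
$t_1=\rho_1+\alpha+W(J_1)+c_r$.
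\end{definition}

Fix one of the rules. Let $T(I)$ be the least completion time and $R(I)$
the least ready time of an ordered tree over $I$. Thus $T(\{i\})=c_i$ and
$R(\{i\})=0$, while $R(I)=T(I)$ for $|I|\ge2$. The \emph{excess} of $I$ is
$D(I)=T(I)-W(I)$.

Splitting off the last subtree gives, for $b-a\ge2$,
\begin{align}
T(a,b)&=\min_{a<k<b}\min\bigl(\Lt_k(a,b),\Rt_k(a,b)\bigr),\label{eq:rec}\\
\Lt_k(a,b)&=\max\bigl(R(a,k),T(k,b)\bigr)+\alpha+W(a,k),\label{eq:left}\\
\Rt_k(a,b)&=\max\bigl(T(a,k),R(k,b)\bigr)+\alpha+W(k,b).\label{eq:right}
\end{align}
Under the late rule, the case $k=b-1$ of~\eqref{eq:left} is replaced by
\begin{equation}\label{eq:late}
\Lt_{b-1}(a,b)=R(a,b-1)+\alpha+W(a,b-1)+c_{b-1}.
\end{equation}
A \emph{split} is a choice of $k$ and of a direction. It divides the range
into a \emph{sent} part and a \emph{kept} part. The problem is to find a
tree that attains $T(0,p)$.

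\subsubsection*{Discussion}

With the late rule, these are Equations (3)--(6) and Proposition~3
of~\cite{Traff19}, from which the cubic bound is derived. We take them as
the specification of the problem. The early rule is the one used there for
non-ordered trees. Read literally, Definition~3 of~\cite{Traff19} asks for
something different from the equations, namely that every root handles its
subtrees and its own block strictly from left to right. We treat that
variant separately in Proposition~\ref{prop:ltr}, and do not claim the
near-linear bounds for it.

\subsection{Given roots}\label{sec:root}

To prescribe the root $r$, add $W+p\alpha$ to $w_r$ and leave $c_r$
unchanged. Trees rooted at $r$ keep their completion times, and the star
among them takes at most $W+(p-1)\alpha$. Every other tree transmits block
$r$ and now takes at least $W+(p+1)\alpha$. Hence every tree within
$\alpha$ of the new optimum is rooted at $r$. The change preserves
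integrality and increases $\lambda$ by at most a constant factor. From now
on we therefore let the algorithm choose the root.

\section{Near-Quadratic Time Constructions}

\subsection{Bounding tree completion times}

Define $U(I)=W(I)+\alpha h(|I|)$, which is monotone under inclusion.
Part~(b) of the next lemma is the bound of~\cite{Traff17}. We include its
proof to cover both rules.

\begin{lemma}\label{lem:bounds}
Under either rule, every range $I$ satisfies
\begin{enumerate}
\item[(a)] $R(I)\ge W(I)-\max_{i\in I}w_i$ and $R(I)\ge\alpha h(|I|)$;
\item[(b)] $R(I)\le T(I)\le U(I)$;
\item[(c)] $-d(I)\le D(I)\le-d(I)+H$.
\end{enumerate}
\end{lemma}
\begin{proof}
All claims are immediate for $|I|=1$. A root $r$ is busy for at least
$W(I)-w_r+c_r$, which gives the first inequalities of (a) and (c). One part
$P$ of an optimal split has at least $\lceil|I|/2\rceil$ processors, and
$R(I)\ge R(P)+\alpha$. The rest of (a) follows by induction.

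For (b) with $|I|=2$, send the right block to the left. For $|I|\ge3$, let
the right part have $\lceil|I|/2\rceil$ processors, so that~\eqref{eq:late}
does not arise, and send the part of smaller weight. By induction, both
parts are complete by the larger weight plus $\alpha(h(|I|)-1)$. The
message adds $\alpha$ and the smaller weight.

For the upper bound in (c), take a root $r$ with $w_r-c_r=d(I)$. Let it
collect first one side and then the other, as follows. If $s$ is the weight
received so far, it receives an optimal tree over the longest adjacent
range of weight at most $s+\alpha$, or the next single block if there is no
such range. Two consecutive receptions from the same side carry weight more
than $s+\alpha$, so they at least double $s+\alpha$. The number of
receptions is thus $q\le2\log_2(1+W/\alpha)+2$.

Let $s_j$ be the value of $s$ after $j$ receptions. By (b),
$\rho_j\le s_{j-1}+\alpha(h(p)+1)$. Under either rule, induction gives
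$t_j\le c_r+s_j+\alpha(h(p)+1+j)$. Finally, $c_r+s_q=W(I)-d(I)$ and
$h(p)+1+q\le3\lambda$.
\end{proof}

\begin{lemma}\label{lem:mono}
Let $a<u<b$. The following hold for $T$, and also with $R$ in place of $T$.
\begin{enumerate}
\item[(a)] Under either rule, $T(u,b)\le T(a,b)$.
\item[(b)] Under the early rule, $T(a,u)\le T(a,b)$.
\item[(c)] Under the late rule, $T(a,u)\le T(a,b)+c_{u-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each claim for $R$ follows from that for $T$, because $R$ vanishes on
singletons and equals $T$ elsewhere. We use induction on $b-a$. Take an
optimal split of $[a,b)$, at $k$. Both parts $P$ satisfy $T(P)\le T(a,b)$;
for the sent part, use $T(P)\le R(P)+W(P)$.

For (a), if $k\le u$ then $T(u,b)\le T(k,b)\le T(a,b)$. If $k>u$, use the
same split for $[u,b)$. The right part is unchanged, and none of $T,R,W$
increases for the left part. Part (b) is the mirror image of (a), since the
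early rule is symmetric.

For (c), if $u\le k$ then $T(a,u)\le T(a,k)+c_{u-1}$, which suffices. If
$u>k$, use the same split for $[a,u)$. The values $T$ and $R$ of the right
part increase by at most $c_{u-1}$, and so do~\eqref{eq:left}
and~\eqref{eq:right}. If instead~\eqref{eq:late} now applies, the new cost
is $R(a,k)+\alpha+W(a,k)+c_{u-1}\le T(a,b)+c_{u-1}$.
\end{proof}

\subsection{Dynamic programming algorithms}

We view a range $[a,b)$ as the \emph{cell} $(a,b)$ in \emph{row} $b$ and
\emph{column} $a$ of a table. The algorithms of this section fill the table
by increasing $b-a$ and record an optimal split for each cell. They use
\eqref{eq:left} in the form
\begin{equation}\label{eq:maxform}
\Lt_k(a,b)=\alpha+\max\bigl(R(a,k)+W(a,k),\;W(a,b)+D(k,b)\bigr).
\end{equation}

\begin{theorem}\label{thm:quad}
In a one-ported, homogeneous network with real parameters, an optimal
ordered tree for non-empty blocks, with a given or free root, can be
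computed in $O(p^2)$ operations under the early rule and in
$O(p^2\log p\log m)$ operations under the late rule.
\end{theorem}
\begin{proof}
\emph{Early rule.} Fix a row $b$. Let $\kappa(a)$ be the largest $k$ with
$a<k<b$ and $R(a,k)\le T(k,b)$. It exists because $R(a,a+1)=0$. By
Lemma~\ref{lem:mono}, the inequality holds exactly for $k\le\kappa(a)$, and
$\kappa(a-1)\le\kappa(a)$. For $k>\kappa(a)$, the maximum
in~\eqref{eq:maxform} is its first argument, which is non-decreasing in
$k$. Among these indices only $\kappa(a)+1$ need be tried. For the others
we need the minimum of $D(k,b)$ over the window $a<k\le\kappa(a)$.

As $a$ decreases, both ends of the window move left. Keep in a double-ended
queue the indices of the window whose value $D(k,b)$ is below that of all
smaller indices in the window. Each index enters and leaves at most once,
and the largest index in the queue gives the minimum. Together with moving
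$\kappa$, this takes $O(p)$ operations per row. The terms $\Rt_k$ are
handled symmetrically, with one queue per column.

\emph{Late rule.} Evaluate~\eqref{eq:late} directly. Group the indices $k$
by $\lfloor\log_2m_{k-1}\rfloor$, putting $k=r+1$ in a group of its own if
a root $r$ was given. Split each group into two \emph{classes} by taking
every second index. There are $O(\log m)$ classes. If $k<k'$ are in the
same class, then $[k,k')$ contains two blocks larger than $m_{k-1}/2$, so
$W(k,k')\ge c_{k-1}$. By Lemma~\ref{lem:mono}(c), the first argument
in~\eqref{eq:maxform} is therefore non-decreasing on each class.

Among the indices $a<k<b-1$ of a class, we may thus discard $k$ if a
smaller one has no larger value of $D(\cdot,b)$. As $a$ decreases, the
remaining indices are maintained on a stack in constant amortized time.
Along the stack the two arguments of the maximum are monotone in opposite
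directions, so binary search finds the best index in $O(\log p)$
operations. For the terms $\Rt_k$ one stack per column suffices, because
$R(k,b)+W(k,b)$ is monotone in $k$ by Lemma~\ref{lem:mono}(a).
\end{proof}

\subsubsection*{Discussion}

The last step needs only monotonicity in the left endpoint. It therefore
also covers \emph{left-to-right trees}, in which every root receives its
subtrees and copies its own block in rank order.

\begin{proposition}\label{prop:ltr}
An optimal left-to-right tree, with a given or free root, can be computed
in $O(p^2\log p)$ operations.
\end{proposition}
\begin{proof}
In this proof $T$ and $R$ refer to left-to-right trees. Let $A(a,b)$ be the
least time for a processor outside $[a,b)$ to receive that range from left
to right, with $A(a,a)=0$. Then
\begin{align*}
A(a,b)&=\min_{a\le k<b}\bigl[\max(A(a,k),R(k,b))+\alpha+W(k,b)\bigr],\\
T(a,b)&=\min\Bigl(A(a,b-1)+c_{b-1},\ \min_{a<k<b}\Rt_k(a,b)\Bigr).
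\end{align*}
The stack method applies to both minimizations if $R(k,b)$ is
non-increasing in $k$. To see that it is, delete the first processor from a
tree. If it is a leaf, drop its message. Otherwise let the root of its
first subtree take its place and its remaining receptions. A copy that this
makes necessary costs less than the message that disappears. The order is
preserved and no reception ends later. Section~\ref{sec:root} applies
unchanged.
\end{proof}

\section{Near-Linear Time Constructions}

By Lemma~\ref{lem:bounds}(c), the excess of a cell lies in a window of
length $H$. Two difficulties remain. The excess is not monotone along a
row, and the window itself can take a different position in every cell of
the row. We deal with both by charging each cell either to its row or to
its column.

\subsection{Dividing rows and columns into zones}

Let $V(I)$ be $W(I)$ minus the three largest weights in $I$, with $V(I)=0$
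for $|I|\le3$. This function is monotone under inclusion. Put
\[
\tau(I)=\max\bigl(V(I)/3,\ \alpha(h(|I|)-2)\bigr).
\]

\begin{lemma}\label{lem:cover}
If $I$ is contained in a union of at most three disjoint ranges, then one
of them, $X$, has $R(X)\ge\tau(I)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:bounds}(a), their values of $R$ sum to at least $V(I)$.
Also, one of the ranges has at least $|I|/4$ processors, and hence
$R\ge\alpha(h(|I|)-2)$.
\end{proof}

We partition the indices $0,\dots,b-1$ of row $b$ into \emph{zones}, from
right to left. The first zone has \emph{base} $z=b-1$. The zone with base
$z$ consists of $z$ and all $a<z$ with
\begin{equation}\label{eq:zone}
U(a,z)<\tau(z,b).
\end{equation}
The next base is the largest index not yet covered. Columns are partitioned
symmetrically. In column $a$ the first base is $a+1$, and the zone with
base $z'$ consists of $z'$ and all $b>z'$ with $U(z',b)<\tau(a,z')$. Since
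$\tau$ vanishes on singletons, the first zone of a row or column contains
only its base.

\begin{lemma}\label{lem:zones}
Every row and every column has $O(\lambda)$ zones.
\end{lemma}
\begin{proof}
Let $z_0>z_1>\cdots$ be the bases of row $b$. The disjoint ranges
$X_j=[z_{j+1},z_j)$ satisfy $U(X_j)\ge\tau(z_j,b)$. If $8|X_j|>b-z_j$, then
$b-z_{j+1}>\frac98(b-z_j)$, which happens $O(\log p)$ times. For every
other $j$ we have $h(|X_j|)\le h(b-z_j)-3$, and therefore
\[
W(X_j)\ge\max\bigl(\alpha,\ v_j/3-\alpha h(p)\bigr),
\qquad\text{where } v_j=V(z_j,b).
\]
Take these other indices in consecutive groups of four. Deleting three
processors leaves one of four disjoint ranges intact. Across a group that
starts at $j$, the value of $v$ thus grows by at least
$\max(\alpha,v_j/3-\alpha h(p))$. After $6h(p)$ groups it is at least
$6\alpha h(p)$, and each further group multiplies it by at least $7/6$.
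Since $v\le W$, there are $O(\lambda)$ groups. Columns are symmetric.
\end{proof}

\subsection{Characterizing the last receptions}

The next proposition says that some optimal tree ends with a reception that
reaches the base of a zone, followed by at most one small reception from
the same side.

\begin{proposition}\label{prop:last}
Let $b-a\ge2$. Let $z$ be the base of the zone of row $b$ that contains
$a$, and $z'$ the base of the zone of column $a$ that contains $b$. Under
either rule, one of the following holds:
\begin{enumerate}
\item[(L1)] $T(a,b)=\Lt_k(a,b)$ for some $k\ge z$ with $a<k<b$;
\item[(L2)] $T(a,b)\ge\Lt_k(a',b)+\alpha+W(a,a')$ for some
$a<a'\le z<k<b$;
\item[(R1)] $T(a,b)=\Rt_k(a,b)$ for some $k\le z'$ with $a<k<b$;
\item[(R2)] $T(a,b)\ge\Rt_k(a,b')+\alpha+W(b',b)$ for some
$a<k<z'\le b'<b$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $z=a$ and $z'=b$, any optimal split gives (L1) or (R1). Otherwise let
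$\mu$ be the largest value of $U$ on those of $[a,z)$ and $[z',b)$ that are
non-empty. Call a range $[a',b')\subseteq[a,b)$ \emph{wide} if $a'\le z$
and $b'\ge z'$. Its \emph{leftovers} are those of $[a,a')$ and $[b',b)$
that are non-empty. By Lemma~\ref{lem:bounds}(b), each leftover has
$R\le\mu$.

We claim that if a wide range is partitioned into at most two ranges, then
one of them has $R>\mu$. By symmetry, suppose that $a<z$ and $\mu=U(a,z)$.
Then $\mu<\tau(z,b)$ by~\eqref{eq:zone}. The parts, together with the right
leftover if there is one, cover $[z,b)$. By Lemma~\ref{lem:cover} one of
these ranges has $R>\mu$, and it cannot be the leftover.

Now take an optimal tree over $[a,b)$, in the notation of
Definition~\ref{def:tree}. Let $j$ be the least index for which
$I_j=[a',b')$ is wide. Since $R(I_0)=0$, the claim gives $j\ge1$. Let $t$
be the time at which the reception of $J_j$ starts. By the claim,
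\[
t\ge\max\bigl(R(I_{j-1}),R(J_j)\bigr)>\mu .
\]
Let $\Sigma$ be the sum of $\alpha+W(X)$, where $X$ runs over $J_j$ and the
leftovers of $I_j$. Each leftover takes at least one reception. So the
completion time is at least $t+\Sigma$, and at least $t+\Sigma+c_r$ if the
root's copy comes after the reception of $J_j$.

Replace the subtrees after $J_j$ by one optimal tree for each leftover.
After $J_1,\dots,J_{j-1}$, let the root receive the leftover on the side
opposite to $J_j$, then $J_j$, and then the leftover on the side of $J_j$,
skipping those that do not exist. This is an ordered tree. All of these
subtrees are ready by time $t$, so the root never waits after $t$. The new
tree is therefore optimal, unless a copy that preceded $J_j$ has been
postponed until after a reception.

That exception arises only under the late rule, when $j=1$, the range $J_1$
lies to the right of $r$, and $a<r$. Here $r=a'\le z$. If $r<z$, then
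$R(a,r)+c_r\le U(a,r)+w_r\le U(a,z)<t$. The first reception and the copy
then end by $t+\alpha+W(a,r)$, so the new tree still ends by $t+\Sigma$ and
is optimal. If $r=z$, let the root instead receive $J_1$, then the right
leftover if any, and finally $[a,z)$. This ends by $t+\Sigma$ and gives
(L1) with $k=z$.

In all remaining cases, consider the new optimal tree. If $J_j=[a',k)$ lies
to the left of $r$, then $k>z$ because $I_{j-1}=[k,b')$ is not wide. After
receiving $J_j$ the root holds $[a',b)$, at a time no earlier than
$\Lt_k(a',b)$. This gives (L1) if $a'=a$, and (L2) otherwise. If $J_j$ lies
to the right, we get (R1) or (R2) in the same way.
\end{proof}

\subsection{A sparse dynamic programming algorithm}

Assume now that $\alpha$ and all $w_i,c_i$ are integers. We describe the
algorithm for rows. Columns are treated symmetrically, with $\Rt$ in place
of $\Lt$.

\paragraph{Records.}
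A \emph{record} consists of a run of consecutive cells in one row or
column, an integer \emph{label} $x$, and a split index $k$. A record in row
$b$ is \emph{sound} if $\Lt_k(a,b)\le W(a,b)+x$ for all its cells $(a,b)$.
A sound label is thus an upper bound on the excess. A cell is
\emph{settled} if it is covered by a sound record whose label equals its
excess. Such a record supplies an optimal split. Initially, each singleton
cell is settled by a record of its own, with its exact excess and no split.

\paragraph{Tasks.}
For each zone $Z$ of a row $b$, with base $z$, there is one \emph{task} for
every integer $x$ with
\begin{equation}\label{eq:window}
-d(z,b)\le x\le-d(z,b)+H .
\end{equation}
The \emph{key} of the task is $W(z,b)+x$. The tasks of all rows and columns
are executed in one sequence, by non-decreasing key. A task does the
following.
\begin{enumerate}
\item Compute the set
\[
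G=\{a\in Z:\ \Lt_k(a,b)\le W(a,b)+x
\text{ for some } k\ge z \text{ with } a<k<b\},
\]
and cover it by sound records with label $x$.
\item If $G\ne\emptyset$, let $a^*=\max G$. Cover all $a\in Z$ with $a<a^*$
by one record with label $x+\alpha$ and split index $a^*$.
\end{enumerate}

\begin{lemma}\label{lem:settled}
All records are sound. Once all tasks with key less than $\theta$ have been
executed, every cell with $T(a,b)<\theta$ is settled.
\end{lemma}
\begin{proof}
Soundness needs checking only for Step~2. For $a<a^*$ in $Z$,
Lemma~\ref{lem:bounds}(b), \eqref{eq:zone} and Lemma~\ref{lem:cover} give
\[
R(a,a^*)\le U(a,z)<\tau(z,b)\le T(a^*,b)\le W(a^*,b)+x .
\]
Also $a^*\ne b-1$, because the first zone has a single element. So
\eqref{eq:left} applies, and $\Lt_{a^*}(a,b)\le W(a,b)+x+\alpha$.

Now let $b-a\ge2$ and $T(a,b)<\theta$, and apply
Proposition~\ref{prop:last}. In case (L1) put $a'=a$ and $x=D(a,b)$. In
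case (L2) put $x=D(a,b)-\alpha$. In both cases
$\Lt_k(a',b)\le W(a',b)+x$. Since $\Lt_k(a',b)\ge T(k,b)+W(a',k)$ under
either rule, we have $x\ge D(k,b)$. As $a\le z\le k$,
Lemma~\ref{lem:bounds}(c) yields
\[
-d(z,b)\le-d(k,b)\le x\le D(a,b)\le-d(a,b)+H\le-d(z,b)+H .
\]
So the zone of $a$ in row $b$ has a task for $x$. Its key is
$W(z,b)+x\le T(a,b)<\theta$, and its set $G$ contains $a'$. The task covers
$(a,b)$ with label $D(a,b)$, in Step~1 in case (L1) and in Step~2 in case
(L2). Cases (R1) and (R2) are symmetric.
\end{proof}

\paragraph{Storing the records.}
We need two kinds of queries, both supported by standard segment
trees~\cite{BCKO08}. A \emph{lookup} returns a record of least label that
covers a given cell. For this, each row and column has a segment tree,
with nodes created on demand, in which a node keeps the best record
assigned to it. A lookup takes $O(\log p)$ operations.

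A \emph{scan} starts at a given cell, moves along its row or column, and
returns the first cell covered by a label at most a given bound. Along a
row, the answer is the starting cell, an end cell of a record of that row,
or a cell of a column record. Test the starting cell by a lookup, and treat
the end cells of row records as one-cell column records. Store the column
records in a segment tree over the rows. Each node holds a balanced search
tree, ordered by column and augmented with subtree minima of the labels. A
scan searches the $O(\log p)$ trees on one root-to-leaf path. With the
symmetric structure for columns, scans and insertions take $O(\log^2p)$
operations.

\begin{theorem}\label{thm:main}
Consider a one-ported, homogeneous network in which $\alpha\ge1$ and all
$0\le c_i\le w_i$ are integers. An optimal ordered tree with a given or
free root can be computed in
\begin{enumerate}
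\item[(a)] $O(\alpha\,p\,\lambda^2\log^2p)$ operations under the early
rule;
\item[(b)] $O(\alpha^2p\,\lambda^3\log^2p)$ operations under the late rule,
provided that all $w_i\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
After $O(p\log p)$ preprocessing for prefix sums and range maxima, each
value of $W$, $d$, $U$ and $\tau$ takes constant time. Each zone is then
found by binary search. By Lemma~\ref{lem:zones} and~\eqref{eq:window},
there are $O(p\lambda H)=O(\alpha p\lambda^2)$ tasks. A priority queue with
one entry for each of the at most $O(p^2)$ zones delivers them in order, at
$O(\log p)$ operations each. At the end all cells are settled by
Lemma~\ref{lem:settled}, and $p-1$ lookups produce an optimal tree.

It remains to carry out Step~1 for a task with key $\theta$. Call $k\ge z$
\emph{admissible} if $D(k,b)\le x-\alpha$. Put $s_k=W(k,b)+x-\alpha$,
reduced by $c_{b-1}$ in the case where~\eqref{eq:late} applies. Then, for
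$a<k<b$,
\[
\Lt_k(a,b)\le W(a,b)+x
\iff k\text{ is admissible and }R(a,k)\le s_k .
\]
(In the case of~\eqref{eq:late}, admissibility just says $s_k\ge0$.) Both
conditions on the right compare an optimal time with a number that is at
most $\theta-\alpha$. All cells with $T<\theta$ are settled and all labels
are upper bounds, so the existing records decide both conditions correctly.
A scan finds the next admissible index, and a lookup tests whether
$R(a,k)\le s_k$. If this test succeeds, we say that $a$ \emph{passes}
for $k$.

\emph{Early rule.} Let $k_1$ be the least admissible index above $z$, if
there is one. For $k>k_1$ and $a\in Z$, we have $R(a,k_1)\le R(a,k)$ by
Lemma~\ref{lem:mono}(b), and $s_{k_1}\ge s_k$. So only $k=z$ and $k=k_1$
need be considered. For each of them, Lemma~\ref{lem:mono}(a) shows that
the passing indices form a suffix of $\{a\in Z:a<k\}$, which binary search
finds. A task thus takes $O(\log^2p)$ operations. Column tasks are
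symmetric, and (a) follows.

\emph{Late rule.} In place of Lemma~\ref{lem:mono}(b) we use
\begin{equation}\label{eq:coarse}
R(J)\le R(J')\qquad\text{whenever } J\subseteq J' \text{ and }
|J'|>|J|+H .
\end{equation}
To prove this, let $i$ attain $d(J')$. The processors of $J'\setminus J$
other than $i$ have total weight at least $H$. Whether or not $i\in J$, it
follows that $W(J')-d(J')\ge W(J)-d(J)+H$. Lemma~\ref{lem:bounds}(c) now
gives $R(J)\le T(J)\le T(J')=R(J')$.

In a row task, consider $z$ and the first $H+1$ admissible indices above
$z$. For any later admissible $k$, \eqref{eq:coarse} gives
$R(a,k_1)\le R(a,k)$, so whatever passes for $k$ also passes for $k_1$. For
each index considered, binary search works as before.

In a task of column $a$ with base $z'$, the test is $R(k,b)\le s_k$, where
$s_k=W(a,k)+x-\alpha$. By Lemma~\ref{lem:mono}(a), only $z'$ and the
largest admissible index below $z'$ need be considered. For such a $k$, the
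passing indices $b>k$ of the zone need not be consecutive. Put a passing
sentinel before these indices and a failing sentinel after them. Binary
search finds a $b_0$ that passes while $b_0+1$ fails.
By~\eqref{eq:coarse}, all $b<b_0-H$ pass and all $b>b_0+H+1$ fail. Test the
remaining $O(H)$ indices one by one, and give each passing index its own
record. Every task thus takes $O(H\log^2p)$ operations, which proves (b).
\end{proof}

\begin{corollary}\label{cor:fixed}
Fix a one-ported, homogeneous network with rational $\alpha,\beta,\gamma$.
For non-empty blocks of total size $m$, an optimal ordered tree with a
given or free root can be computed in $O(p\log^2p\log^2m)$ operations under
the early rule, and in $O(p\log^2p\log^3m)$ operations under the late rule.
\end{corollary}
\begin{proof}
Scale the parameters to integers. Since $p\le m$, we have
$\lambda=O(\log m)$.
\end{proof}

\subsection{Real-valued costs}

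The bounds of Theorem~\ref{thm:main} depend on the block sizes only through
$\lambda$, but they are pseudo-polynomial in $\alpha$. Under the early
rule, rounding removes this dependence at the price of a small additive
error.

\begin{theorem}\label{thm:approx}
In a one-ported, homogeneous network with real parameters and the early
rule, let $0<\varepsilon\le1$. An ordered tree with a given or free root
whose completion time is within $\varepsilon\alpha$ of the optimum can be
computed in $O(\varepsilon^{-1}p\,\lambda^4\log^2p)$ operations.
\end{theorem}
\begin{proof}
Choosing optimal splits recursively yields a binary hierarchy of ranges. We
first show that its depth is less than $4\lambda^2$. A step from $I$ to its
kept part lowers $D$ by at least $\alpha$. By Lemma~\ref{lem:bounds}(c),
all subranges of $I$ have excess at least $-d(I)\ge D(I)-H$. So a path has
at most $3\lambda$ such steps in a row.

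If $Y$ is the sent part of $I$, then Lemma~\ref{lem:bounds}(b) gives
\[
R(I)\ge R(Y)+\alpha+W(Y)\ge R(Y)+\alpha+\max\bigl(0,R(Y)-\alpha h(p)\bigr).
\]
Going up from a leaf, $R$ never decreases, and after $h(p)$ steps of this
second kind it is at least $\alpha h(p)$. Each further one at least doubles
$R-\alpha h(p)+\alpha$, which never exceeds $W+\alpha$. There are thus at
most $\lambda-1$ steps of the second kind, and the depth is at most
$3\lambda^2+\lambda-1<4\lambda^2$.

Let $g=\alpha/\lceil8\lambda^2/\varepsilon\rceil$. Round the prefix sums of
the weights down to multiples of $g$, and let $w_i'$ be their successive
differences. Put $c_i'=\min(w_i',g\lfloor c_i/g\rfloor)$. The weight of
each range and each copy time change by at most $g$, and $\lambda$ does not
increase. By induction on~\eqref{eq:left} and~\eqref{eq:right}, the
completion time of a tree whose hierarchy has depth $n$ changes by at most
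$(n+1)g$.

Solve the rounded instance by Theorem~\ref{thm:main}(a), with $g$ as the
unit of time. The latency is then $O(\lambda^2/\varepsilon)$, which gives
the stated running time. Apply the error bound to a recursively optimal
tree of the original instance, and again to the computed tree. The total
loss is at most $8\lambda^2g\le\varepsilon\alpha$. Since $\varepsilon\le1$,
Section~\ref{sec:root} takes care of a given root.
\end{proof}

\section{Concluding remarks}

On a fixed one-ported, homogeneous network with rational parameters,
optimal ordered gather and scatter trees can be constructed with a
polylogarithmic number of operations per processor. For non-ordered trees
the problem is NP-hard already on the network
$\alpha=\beta=\gamma=1$~\cite{Traff19}. We have not implemented the
algorithms. Because of the factors $\alpha$ and $\lambda$ in
Theorem~\ref{thm:main}, we expect the simple algorithms of
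Theorem~\ref{thm:quad} to be faster for moderate $p$.

Several questions remain open.
\begin{itemize}
\item Is there an exact, subquadratic algorithm whose running time does not
depend polynomially on $\alpha$?
\item Does a near-linear bound also hold for left-to-right trees?
\item Can the $O(p^4)$ bound of~\cite{Traff19} for non-homogeneous networks
be lowered? Our arguments do not apply there, since a processor can be
useful as a relay and Lemma~\ref{lem:mono} then fails.
\end{itemize}

\end{document}
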